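\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\var}{\mathsf{Var}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Sk}{\mathsf{Sketch}}
\newcommand{\Tr}{\mathsf{Track}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1} }

\begin{document}

\title{\Large\bf Tight One-Round Bounds for Heavy Hitters and\\ Frequency Moments in Distributed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the frequency moment $F_p$, to relative error $\eps$, of at most $m$ items from a universe $[n]$ that are spread over $k$ sites. When each site sends a single message to a coordinator and $p>2$, the best bounds have been $\tilde O(k^{p-1}/\eps^{p+2})$ (Huang, Xiong, Zhu and Wei, STOC 2025) and $\tilde\Omega(k^{p-1}/\eps^{p})$ (Esfandiari et al., STOC 2024). Huang et al.\ left the gap as an open problem.

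We close it up to a constant factor. For every fixed $p>2$, all $k\ge2$, all sufficiently small $\eps$ and all $n,m\ge(k/\eps)^p$, the expected one-round communication complexity is
\[
\Theta\left(\frac{k^{p-1}}{\eps^p}+\frac{k^{p-1}\log k}{\eps^2}+k\log\log m\right)
\]
bits. The upper bound holds for every universe size. The lower bound for the middle term shows that, given short messages, the number of heavy elements that the coordinator cannot locate is approximately Poisson.

We also give a two-round protocol with cost $O(k^{p-1}\eps^{-2}\log(k/\eps)+k\log\log m)$. Finally, for all $p\ge2$, we track $F_p$ over distributed streams with $\tilde O(k^{p-1}/\eps^p)$ bits and no messages from the coordinator, which is near optimal for such algorithms.
\end{abstract}

\section{Introduction}

In the \emph{coordinator model}, each of $k$ sites holds a non-negative frequency vector $v^{(i)}$, and a coordinator wants a statistic of $v=\sum_i v^{(i)}$. In the \emph{distributed tracking model}, the vectors grow as items arrive and the statistic has to be available throughout. The resource in both models is the total number of bits sent. The simplest protocols need no feedback: each site summarizes its data without knowing anything about the other sites. We call these \emph{one-round} protocols in the first model and \emph{one-way} algorithms in the second. This paper asks how much they must communicate to estimate the heavy hitters of $v$ and its frequency moment $F_p=\sum_j v_j^p$.

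The study of distributed $F_p$ estimation began with Cormode, Muthukrishnan and Yi~\cite{CMY}. Woodruff and Zhang~\cite{WZ} gave a protocol with cost $\tilde O(k^{p-1}/\eps^{\Theta(p)})$ and a lower bound of $\tilde\Omega(k^{p-1}/\eps^2)$.\footnote{The exponent $p$ is fixed, and hidden constants depend only on $p$. A tilde hides factors polylogarithmic in $nmk/\eps$.} For $p\ge2$, Esfandiari, Kacham, Mirrokni, Woodruff and Zhong~\cite{EKMWZ} reached $\tilde O(k^{p-1}/\eps^2)$ with two rounds, and showed that one round requires $\tilde\Omega(k^{p-1}/\eps^p)$ bits. Huang, Xiong, Zhu and Wei~\cite{HXZW} then designed $\ell_p$ heavy hitter algorithms with cost $\tilde O(k^{p-1}/\eps^p)$ in both models. From these they derived the bound $\tilde O(k^{p-1}/\eps^2)$ for $F_p$ with two rounds and for tracking with feedback, and the bound $\tilde O(k^{p-1}/\eps^{p+2})$ for one round. The one-round bound is the only one in their paper that is not near optimal, and they asked for the right answer.

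Later work has moved in other directions. Lin, Song, Woodruff, Xie and Zhou~\cite{LSWXZ} studied perfect sampling and adversarially robust tracking. Woodruff, Xie and Zhou~\cite{WXZ} settled the range $1<p<2$ up to logarithmic factors, using protocols with feedback. To our knowledge, no better one-round bound for $p>2$ has appeared.

\subsection{Our Results}

\paragraph{Coordinator model.} Our main result determines the one-round complexity of $F_p$ for $p>2$ up to a constant factor. It is
\begin{equation}\label{eq:main}
\Theta\left(\frac{k^{p-1}}{\eps^p}+\frac{k^{p-1}\log k}{\eps^2}+k\log\log m\right).
\end{equation}
The upper bound (Theorem~\ref{thm:static}) holds for all $n$ and $m$. Compared with~\cite{HXZW}, it saves the factor $1/\eps^2$ and has no multiplicative $\log n$ factors. The lower bound (Theorem~\ref{thm:lower}) holds for $\eps\le\eps_0(p)$ and $n,m\ge(k/\eps)^p$. It removes the logarithmic loss in~\cite{EKMWZ} and adds two terms. The middle term exceeds the first when $\log k>\eps^{2-p}$. Thus $k^{p-1}/\eps^p$ has the right exponents but is not attainable in general, even for fixed $\eps$.

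The same tools solve $\ell_p$ heavy hitters in one round with $O(k^{p-1}/\eps^p+k\log\log m)$ bits (Theorem~\ref{thm:hh}). They also reduce the $\mathrm{polylog}(n)$ factor in the two-round protocols of~\cite{EKMWZ,HXZW} to a single $\log(k/\eps)$. We do not claim that this last factor is necessary.

\paragraph{Distributed tracking model.} For every $p\ge2$ we give a one-way algorithm that tracks $F_p$ with $\tilde O(k^{p-1}/\eps^p)$ bits (Theorem~\ref{thm:track}). This is optimal among one-way algorithms up to logarithmic factors. For $p=2$ it matches the $\tilde O(k/\eps^2)$ bound of~\cite{HXZW} while the coordinator stays silent.

\begin{table}[h]
\centering\small
\caption{Communication for $F_p$, $p>2$. Our static bounds have an additional term $k\log\log m$.}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
&\textbf{One round}&\textbf{Two rounds}&\textbf{One-way tracking}\\\hline
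Previous UB&$\tilde O(k^{p-1}/\eps^{p+2})$ \cite{HXZW}&$\tilde O(k^{p-1}/\eps^2)$ \cite{EKMWZ,HXZW}&$\tilde O(k^{p-1}/\eps^{\Theta(p)})$ \cite{WZ}\\
Previous LB&$\tilde\Omega(k^{p-1}/\eps^p)$ \cite{EKMWZ}&$\tilde\Omega(k^{p-1}/\eps^2)$ \cite{WZ}&$\tilde\Omega(k^{p-1}/\eps^p)$ \cite{EKMWZ}\\\hline
This paper&$\Theta(k^{p-1}(\eps^{-p}+\eps^{-2}\log k))$&$O(k^{p-1}\eps^{-2}\log\frac k\eps)$&$\tilde\Theta(k^{p-1}/\eps^p)$\\
&(Theorems~\ref{thm:static}, \ref{thm:lower})&(Theorem~\ref{thm:static})&(Theorem~\ref{thm:track})\\\hline
\end{tabular}
\end{table}

\subsection{Technical Overview}

\paragraph{Distributed heavy hitter estimation.} We keep the plan of~\cite{HXZW}. A site discards its small entries and describes the rest with noise governed by their local $\ell_2$ norm. We replace their sampling step, which pays for the name of each sample, by the signs of Gaussian projections, a known estimator~\cite{PV,ZDH}. A site varies the number of signs so that the noise has a prescribed level. Bias $\beta\|v\|_p$ and subgaussian noise $\sigma\|v\|_p$ then cost $O(k^{p-1}\beta^{2-p}\sigma^{-2})$ bits.

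\paragraph{Distributed $F_p$ estimation.} Precision sampling~\cite{AKO} expresses $F_p$ through the mean of a statistic of the few large coordinates of a randomly scaled vector. Evaluating $1/\eps^2$ copies of the statistic to accuracy $\eps$ would again cost $k^{p-1}/\eps^{p+2}$. Instead we use multilevel Monte Carlo~\cite{Giles}: we evaluate many copies crudely and correct the bias by a telescoping sum over finer accuracies. Woodruff, Xie and Zhou~\cite{WXZ} brought this method to norm estimation, for $1<p<2$ in distributed models and for $p>2$ in streams. Applied to a one-round heavy hitter algorithm, it is what removes the factor $1/\eps^2$.

To lose only a constant factor, we separate locating the large coordinates from measuring them. Each copy locates them once, at constant accuracy, in a universe hashed to size $\mathrm{poly}(k/\eps)$. The finer sketches are read at only $O(1)$ coordinates in expectation, so they need no union bound. Measuring gives the first term of~\eqref{eq:main} and locating gives the second.

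\paragraph{Lower bounds.} A protocol only has to output a number, so it is not obvious that it must pay for locating anything. Related logarithmic factors are known for linear sketches~\cite{ANPW} and for simultaneous set disjointness with error $\delta$, where Weinstein and Woodruff~\cite{WW} gain a factor $\min\{\log(1/\delta),\log k\}$. We need arbitrary messages, constant error, and a further factor $1/\eps^2$.

We plant a Poisson number of elements, about $1/\eps^2$, at every site, among random background items. Each element receives a score, namely the likelihood ratio of the messages if it alone were planted. With short messages, most planted elements have a small score. We show that after conditioning on part of the background, planting one more element approximately multiplies the likelihood by its score. This step adapts the pinning argument of~\cite{Mon,RT}. It yields an approximate Stein--Chen identity, so the number of planted elements with a small score is nearly Poisson even given the messages. Its fluctuation is larger than the permitted error.

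\section{Preliminaries}

\paragraph{Notation.} There are $k\ge2$ sites and $0<\eps<1/2$. Site $i$ holds $v^{(i)}=(v_{ij})_{j\in[n]}\in\mathbb Z_{\ge0}^n$. The sum $v$ satisfies $\|v\|_1\le m$ for a known $m\ge4$. We write $\ell_p=\|v\|_p$ and $F_p=\ell_p^p$. Let $a_i$ be the least power of two that is at least $\|v^{(i)}\|_p$. An empty site has $a_i=0$ and takes no part in our sketches. Sending all the $a_i$ costs $O(k\log\log m)$ bits and reveals whether $v=0$, so we assume $1\le\ell_p\le m$. Non-negativity gives $\sum_i a_i^p\le2^pF_p$. For $p\ge2$, H\"older's inequality then gives
\begin{equation}\label{eq:holder}
\sum_i a_i\le2k^{1-1/p}\ell_p,\qquad \sum_i a_i^2\le4k^{1-2/p}\ell_p^2 .
\end{equation}
A random variable $\xi$ is \emph{$\sigma$-subgaussian} if $\E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. In that case $\E\xi=0$, $\E\xi^2\le\sigma^2$ and $\Pr[|\xi|>t]\le2e^{-t^2/(2\sigma^2)}$.

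\paragraph{Problem definition.} In $F_p$ estimation the coordinator must output $\hat F$ with $|\hat F-F_p|\le\eps F_p$ with probability at least $2/3$. In the $\ell_p$ heavy hitter problem ($\ell_p$-HH) it outputs $\hat v$ such that, for each $j$, $|\hat v_j-v_j|\le\eps\ell_p$ with probability at least $2/3$. In the tracking model the stream is fixed in advance and the guarantee is required at each fixed time. In a one-way algorithm a site acts only on its own stream and the random coins.

As in~\cite{EKMWZ,HXZW}, public randomness is free. We do not restrict local computation. Messages are prefix-free, and the \emph{cost} of a protocol is its expected total number of bits on the worst input.

\paragraph{Precision sampling.} We use the following form of the method of~\cite{AKO}. Draw public independent $u_1,\dots,u_n$ uniformly from $(0,1)$. The \emph{scaled vectors} are $y_{ij}=v_{ij}u_j^{-1/p}$ and $y_j=\sum_iy_{ij}$, so that $\Pr[y_j\ge t]=\min\{1,(v_j/t)^p\}$ for $t>0$. Define
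\[
\psi(x)=\min\{1,\max\{0,x-1\}\},\qquad \Phi_A=\sum_j\psi(y_j/A),\qquad Q=|\{j:y_j\ge\ell_p/2\}|,
\]
and let $c_p=\int_1^2t^{-p}\,dt$.

\begin{lemma}\label{lem:ps}
Let $p\ge2$ and $A\ge\ell_p$. Then $\E\Phi_A=c_pF_p/A^p$, $\Phi_A\le Q$ and $\E Q^2=O(1)$. Moreover, $\ell_p/2\le\max_jy_j\le8\ell_p$ with probability at least $0.96$.
\end{lemma}
\begin{proof}
Since $v_j\le A$, we have $\E\psi(y_j/A)=\int_1^2\Pr[y_j\ge tA]\,dt=c_p(v_j/A)^p$. The bound $\Phi_A\le Q$ is immediate. The variable $Q$ is a sum of independent indicators and has mean at most $2^p$, so $\E Q^2\le2^p+4^p$. Finally, $\Pr[\max_jy_j<\ell_p/2]\le e^{-2^p}\le e^{-4}$ and $\Pr[\max_jy_j>8\ell_p]\le8^{-p}\le1/64$.
\end{proof}

\paragraph{Poisson approximation.} Let $\Po_\lambda$ be the Poisson law with mean $\lambda\ge0$. For an integer $x\ge1$, the probability $\Po_\lambda(x)$ is largest at $\lambda=x$, so Stirling's formula gives $\Po_\lambda(x)\le1/\sqrt{2\pi x}$.

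\begin{lemma}[Stein--Chen equation {\cite[Lemma 1.1.1]{BHJ}}]\label{lem:stein}
For every $\lambda\ge0$ and every set $\mathcal A$ of positive integers there is $f:\mathbb Z_{\ge0}\to[-1,1]$ such that $\lambda f(x+1)-xf(x)=\one_{\mathcal A}(x)-\Po_\lambda(\mathcal A)$ for all $x\ge0$.
\end{lemma}
The cited statement is for $\lambda>0$. For $\lambda=0$, take $f(0)=0$ and $f(x)=-\one_{\mathcal A}(x)/x$.

\section{Distributed Heavy Hitters Estimation}\label{sec:hh}

The lemmas of this section are proved in Appendix~\ref{app:hh}.

\subsection{Heavy Hitters in Coordinator Model}

We begin with a single site.

\begin{lemma}[Sign sketch]\label{lem:sign}
Suppose that a site holds $x\in\mathbb R^U$ and that $\sigma>0$ is known to the site and the coordinator. From one message of $O(1+\|x\|_2^2/\sigma^2)$ bits, the coordinator can compute $\hat x$ such that every $\hat x_b-x_b$ is $\sigma$-subgaussian.
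\end{lemma}

Algorithm~\ref{alg:sketch} applies this lemma after thresholding. Each site derives its threshold and noise level from its own norm, so it does not have to guess $\ell_p$.

\begin{algorithm}[h]
\caption{$\Sk(\beta,\sigma)$}\label{alg:sketch}
\KwIn{$\beta,\sigma\in(0,1]$; non-negative local vectors $(w_{ij})_j$; a public map $h:[n]\to[U]$. The coordinator knows the $a_i$.}
\For{each non-empty site $i$}{
$\tau_i\leftarrow\beta a_i/(2k^{1-1/p})$ and $\sigma_i\leftarrow\sigma a_i/(2k^{1/2-1/p})$.\\
For $b\in[U]$, let $x^{(i)}_b$ be the largest $w_{ij}>\tau_i$ with $h(j)=b$, or $0$ if there is none.\\
Send an independent sign sketch of $x^{(i)}$ with parameter $\sigma_i$.
}
The coordinator outputs $\hat x=\sum_i\hat x^{(i)}$ as its estimate of $x=\sum_ix^{(i)}$.
\end{algorithm}

\begin{lemma}\label{lem:sketch}
Let $p\ge2$. In Algorithm~\ref{alg:sketch}, $\sum_i\tau_i\le\beta\ell_p$ and $\sum_i\sigma_i^2\le\sigma^2\ell_p^2$. Given $w$ and $h$, every $\hat x_b-x_b$ is $\sigma\ell_p$-subgaussian. The cost is $O(k^{p-1}\beta^{2-p}\sigma^{-2})$ if $w_{ij}=v_{ij}$, and also if $w_{ij}=y_{ij}$ and $p>2$.
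\end{lemma}

\begin{theorem}\label{thm:hh}
For $p\ge2$ and $0<\delta<1$, there is a one-round protocol such that, for each $j$, $|\hat v_j-v_j|\le\eps\ell_p$ with probability at least $1-\delta$. Its cost is $O(k^{p-1}\eps^{-p}\log(2/\delta)+k\log\log m)$.
\end{theorem}
\begin{proof}
Send the $a_i$ and run Algorithm~\ref{alg:sketch} with $w_{ij}=v_{ij}$, $h$ the identity, $\beta=\eps/2$ and $\sigma=\eps/(2\sqrt{2\ln(2/\delta)})$. Thresholding changes $v_j$ by at most $\eps\ell_p/2$. The noise exceeds $\eps\ell_p/2$ with probability at most $\delta$.
\end{proof}

For $F_p$ we need two kinds of information about a scaled vector. One is a coarse estimate of all coordinates at once. The other is a finer estimate of any single coordinate, in mean square. The names of the coordinates do not matter.

\begin{definition}[Trial]\label{def:trial}
Let $L\ge3$ be an integer and $0<\rho<1$. An \emph{$(L,\rho)$-trial} consists of a scaled vector $y$, an event $G$ with $\Pr[G]\ge1-\rho$, and random vectors $\bar y,\tilde y,\hat y^0,\dots,\hat y^L$ of a common dimension $U$, such that on $G$:
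\begin{enumerate}
\item the entries of $\bar y$ larger than $\ell_p/8$ form the same multiset as those of $y$;
\item $\|\tilde y-\bar y\|_\infty\le\ell_p/4$;
\item $\E[(\hat y^r_b-\bar y_b)^2\mid y,\bar y,\tilde y,G]\le2\cdot4^{-r}\ell_p^2$ for all $r$ and $b$.
\end{enumerate}
\end{definition}

All these vectors are defined in every trial, but we pay only for the estimates that are sent.

\begin{lemma}\label{lem:trial}
Let $p>2$, and suppose that the coordinator receives the $a_i$. There is an $(L,\rho)$-trial with $\log U=O(L+\log(k/\rho))$ whose estimates can be sent in one round. The vector $\tilde y$ costs $O(k^{p-1}(L+\log(k/\rho)))$ bits and $\hat y^r$ costs $O(k^{p-1}2^{pr})$ bits. In addition, each site $i$ knows a vector $x^{(i)}\ge0$ such that $\|\bar y-\sum_ix^{(i)}\|_\infty\le2^{-L}\ell_p$ on $G$.
\end{lemma}

\subsection{Heavy Hitters in Distributed Tracking Model}

For tracking we replace the sign sketch by a continuous version of the interval sampling of~\cite{HXZW}. An \emph{epoch} of site $i$ is a maximal period in which $a_i$ is constant and positive. Each site has $O(\log m)$ epochs, and they depend only on its stream. Let $y_{\max}=2m/\rho$.

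\begin{algorithm}[h]
\caption{$\Tr(\beta,\sigma)$, one epoch of site $i$}\label{alg:track}
The site announces $a_i$. Define $\tau_i,\sigma_i$ as in Algorithm~\ref{alg:sketch}, and let $\lambda_i=\ln(y_{\max}/\tau_i)$.\\
For each $j$, publicly draw an independent Poisson process of \emph{marks} on $(\tau_i,y_{\max}]$ with intensity $\lambda_ix/\sigma_i^2$ at $x$.\\
For each mark $x$ of $j$, the site sends $j$ at the first moment of the epoch at which $y_{ij}\ge x$.\\
The coordinator estimates $y_{ij}$ by the sum of $\sigma_i^2/(\lambda_ix)$ over the marks of $j$ reported in this epoch.
\end{algorithm}

The coordinator knows the marks, so the number of reports of $j$ tells it which of them have been passed. It estimates $y_j$ by summing over the sites.

\begin{lemma}\label{lem:trialtrack}
For $p\ge2$ there is a one-way algorithm whose estimates at each fixed time belong to an $(L,\rho)$-trial for the current input. Over the whole stream, $\tilde y$ costs $k^{p-1}$ bits and $\hat y^r$ costs $k^{p-1}2^{pr}$ bits, up to factors polylogarithmic in $nmk2^L/\rho$.
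\end{lemma}

\section{Distributed Frequency Moments Estimation}

\subsection{$F_p$ in Coordinator Model}

Given a trial and a number $A>0$, define the \emph{candidates} and the level-$r$ estimate of $\Phi_A$ by
\[
\mathcal C=\{b:\tilde y_b\ge3A/4\},\qquad Z_r=\sum_{b\in\mathcal C}\psi(\hat y^r_b/A),\qquad Z_{-1}=0 .
\]
Only the coordinator uses $A$, so it may choose $A$ after all messages have arrived. For a large constant $C_0$, put
\[
L=\lceil\log_2(C_0/\eps)\rceil,\quad N_r=4^{L-r}(1+\min\{r,L-r\})^2,\quad T=1+\sum_{r=0}^LN_r,\quad \rho=\frac1{100T}.
\]
The quadratic factor in $N_r$ is small at both ends of the range and has summable reciprocals. Hence
\begin{equation}\label{eq:sums}
\sum_r\frac{4^{-r}}{N_r}=O(4^{-L}),\qquad 4^L\le T=O(4^L),\qquad \sum_rN_r2^{pr}\le2^{pL}\sum_{q=0}^L\frac{(1+q)^2}{2^{(p-2)q}} .
\end{equation}
The last bound is $O(2^{pL})$ for $p>2$ and $O(L^32^{pL})$ for $p=2$.

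\begin{algorithm}[h]
\caption{$F_p$ estimation from $T$ independent $(L,\rho)$-trials}\label{alg:fp}
For one preliminary trial, the sites send $\tilde y$.\\
For each $r=0,\dots,L$, and for $N_r$ further trials, the sites send $\tilde y$, $\hat y^r$ and, if $r>0$, $\hat y^{r-1}$.\\
The coordinator takes $4\max_b\tilde y_b$ from the preliminary trial, clips it to $[1,m]$, and rounds it up to a power of two $A$.\\
For each $r$, it computes the average $Y_r$ of $Z_r-Z_{r-1}$ over the $N_r$ trials of level $r$.\\
It outputs $\hat F=A^pY/c_p$, where $Y=\sum_{r=0}^LY_r$.
\end{algorithm}

\begin{lemma}\label{lem:fp}
Let $p\ge2$. If the trials are independent and identically distributed, then Algorithm~\ref{alg:fp} satisfies $|\hat F-F_p|\le\eps F_p$ with probability at least $0.9$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ps} and Definition~\ref{def:trial}, with probability at least $0.95$ the preliminary trial has $\ell_p\le4\max_b\tilde y_b\le33\ell_p$. Then $\ell_p\le A\le66\ell_p$. Fix such an $A$. The other trials are independent of it.

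Consider one trial. On $G$, every $b$ with $\bar y_b>A$ is a candidate, and every candidate has $\bar y_b\ge A/2\ge\ell_p/2$. So on $G$,
\begin{equation}\label{eq:cand}
|\mathcal C|\le Q\qquad\text{and}\qquad\Phi_A=\sum_{b\in\mathcal C}\psi(\bar y_b/A).
\end{equation}
The function $\psi$ is $1$-Lipschitz, and $\mathcal C$ is determined by $\tilde y$. By Cauchy--Schwarz and the third property of a trial,
\begin{equation}\label{eq:mse}
\E[\one_G(Z_r-\Phi_A)^2]\le\E\Big[\one_G|\mathcal C|\sum_{b\in\mathcal C}\frac{(\hat y^r_b-\bar y_b)^2}{A^2}\Big]\le2\cdot4^{-r}\E Q^2=O(4^{-r}).
\end{equation}
It follows that $\E[\one_G(Z_r-Z_{r-1})^2]=O(4^{-r})$. For $r=0$ this also uses $\E\Phi_A^2=O(1)$.

Let $Y^*$ be obtained from $Y$ by multiplying the term of each trial by that trial's $\one_G$. Then $Y=Y^*$ with probability at least $1-T\rho=0.99$. The trials have the same law, so the expectations telescope to $\E Y^*=\E[\one_GZ_L]$. By~\eqref{eq:mse} and~\eqref{eq:sums},
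\[
|\E Y^*-\E\Phi_A|\le O(2^{-L})+\sqrt{\rho\,\E\Phi_A^2}=O(2^{-L}),\qquad \var[Y^*]=O\Big(\sum_r\frac{4^{-r}}{N_r}\Big)=O(4^{-L}).
\]
Chebyshev's inequality gives $|Y^*-\E\Phi_A|=O(2^{-L})$ with probability $0.99$. Since $\E\Phi_A=c_pF_p/A^p\ge c_p66^{-p}$, the relative error is at most $\eps$ when $C_0$ is large enough.
\end{proof}

\begin{theorem}[Static $F_p$ estimation]\label{thm:static}
Let $p>2$. For all $n$ and $m$, $F_p$ can be estimated in the coordinator model
\begin{enumerate}
\item in one round with cost $O\big(\frac{k^{p-1}}{\eps^p}+\frac{k^{p-1}\log k}{\eps^2}+k\log\log m\big)$;
\item in two rounds with cost $O\big(\frac{k^{p-1}}{\eps^2}\log\frac k\eps+k\log\log m\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For one round, the sites send the $a_i$ once and run Algorithm~\ref{alg:fp} with the trials of Lemma~\ref{lem:trial}. By~\eqref{eq:sums}, the coarse estimates cost $O(k^{p-1}\eps^{-2}\log(k/\eps))$ in total and the fine estimates cost $O(k^{p-1}\eps^{-p})$. The claim follows because $\eps^{-2}\log(1/\eps)=O(\eps^{-p})$.

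For two rounds, keep $L$ and $\rho$. The sites first send the $a_i$ and the coarse estimates of the preliminary trial and of $4^L$ further trials. The coordinator computes $A$ and the candidates. It gives up if there are more than $100\cdot2^p4^L$ candidates in all. By~\eqref{eq:cand} and Markov's inequality, with probability at least $0.93$ it does not give up, $A\in[\ell_p,66\ell_p]$, and $G$ holds in every trial.

The coordinator sends $A$ and the candidates to all sites. For each candidate $b$, site $i$ returns $\min\{x_b^{(i)},2A\}$ rounded down to a multiple of $2^{-L}A/k$, where $x^{(i)}$ is from Lemma~\ref{lem:trial}. This round costs $O(k\eps^{-2}\log(k/\eps)+k\log\log m)$. Let $s_b$ be the sum of the replies. Since $\psi$ is constant on $[2,\infty)$, we have $|\psi(s_b/A)-\psi(\bar y_b/A)|\le2^{1-L}$. Thus the average of $\sum_{b\in\mathcal C}\psi(s_b/A)$ over the trials is within $O(2^{-L})$ of the average of $4^L$ independent copies of $\Phi_A$. The latter is within $O(2^{-L})$ of $c_pF_p/A^p$ with probability $0.99$. Multiplying by $A^p/c_p$ gives the estimate.
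\end{proof}

\subsection{$F_p$ in Distributed Tracking Model}

The sites' part of Algorithm~\ref{alg:fp} does not depend on any decision of the coordinator. The algorithm therefore carries over to streams.

\begin{theorem}\label{thm:track}
For every $p\ge2$, there is a one-way algorithm with cost $\tilde O(k^{p-1}/\eps^p)$ that, with probability at least $2/3$, maintains a $(1\pm\eps)$-approximation of $F_p$ at all times.
\end{theorem}
\begin{proof}
Maintain the estimates required by Algorithm~\ref{alg:fp} using Lemma~\ref{lem:trialtrack}, and label each message with the sketch it belongs to. By~\eqref{eq:sums} the cost is $\tilde O(k^{p-1}/\eps^p)$. By Lemma~\ref{lem:fp} the output at each fixed time is correct with probability $0.9$. Take the median of $O(\log m)$ independent copies and a union bound over the at most $m$ times.
\end{proof}

A one-way algorithm yields a one-round protocol: present the items site by site, and let each site concatenate its messages. So Theorem~\ref{thm:track} is near optimal, by Theorem~\ref{thm:lower} for $p>2$ and by~\cite{WZ} for $p=2$.

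\section{Lower Bounds for One-Round Protocols}

\begin{theorem}\label{thm:lower}
For every $p>2$ there is $\eps_0>0$ such that, for all $k\ge2$, $\eps\le\eps_0$ and $n,m\ge(k/\eps)^p$, every one-round protocol for $F_p$ estimation has cost
\[
\Omega\left(\frac{k^{p-1}}{\eps^p}+\frac{k^{p-1}\log k}{\eps^2}+k\log\log m\right).
\]
\end{theorem}

Fix a protocol with cost $C$. We prove the three terms separately. Let $R$ contain all the coins, which we may assume are public. Let $M_i$ be the message of site $i$, and $M=(M_1,\dots,M_k)$. We measure information in nats. Since messages are prefix-free, $\sum_iH(M_i\mid R)\le C$ under every input distribution.

\subsection{Background Inputs}

Let $s$ and $n_0$ be integers with $ks\le n_0\le\min\{n,m\}$. In the \emph{background distribution}, site $i$ holds the multiset of items $X_{i,1},\dots,X_{i,s}$, and all $ks$ items are independent and uniform in $[n_0]$.

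\begin{lemma}\label{lem:balls}
Let $b$ be the frequency vector of $q\le n_0$ independent uniform items in $[n_0]$. Then $F_p(b)$ has mean and variance $O(q)$. Deleting $q'$ specified items decreases it by $O(q')$ in expectation.
\end{lemma}
\begin{proof}
The frequency of a specified item is distributed as $1+\mathrm{Bin}(q-1,1/n_0)$, so each of its moments is $O(1)$. Deleting the item decreases $F_p$ by at most the $p$th power of that frequency. Summing over items gives both statements about expectations. The Efron--Stein inequality gives the variance.
\end{proof}

Under the background distribution, define for $0\le t<s$
\[
\iota(t)=\sum_{i=1}^kI(X_{i,t+1};M_i\mid R,X_{i,1},\dots,X_{i,t}).
\]

\begin{lemma}\label{lem:info}
We have $\sum_t\iota(t)\le C$. For $t+d<s$,
\begin{equation}\label{eq:incr}
\iota(t+d)-\iota(t)=\sum_iI(X_{i,t+d+1};X_{i,t+1},\dots,X_{i,t+d}\mid M_i,R,X_{i,1},\dots,X_{i,t}).
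\end{equation}
In particular, $\iota$ is non-decreasing and $\iota(t)\le C/(s-t)$.
\end{lemma}
\begin{proof}
By the chain rule, $\sum_t\iota(t)=\sum_iH(M_i\mid R)\le C$. The $i$th term of $\iota(t)$ equals $\ln n_0-H(X_{i,t+1}\mid M_i,R,X_{i,1},\dots,X_{i,t})$. The message does not depend on the order of the items, so we may replace $X_{i,t+1}$ by $X_{i,t+d+1}$ in this expression. Subtracting it from the $i$th term of $\iota(t+d)$ gives~\eqref{eq:incr}.
\end{proof}

\subsection{The Terms $k^{p-1}/\eps^p$ and $k\log\log m$}

For the first term we add a large spike to one coordinate, as in~\cite{Ganguly,EKMWZ}. Giving the spike to a site avoids error amplification, and with it the logarithmic loss.

\begin{lemma}\label{lem:first}
$C=\Omega(k^{p-1}/\eps^p)$ and $C=\Omega(k\log\log m)$.
\end{lemma}
\begin{proof}
Let $V=\lfloor ck/\eps\rfloor$ for a small constant $c$, and put $s=\lfloor V^p/k\rfloor$ and $n_0=100ks$. Then $n_0\le100V^p\le(k/\eps)^p$. Taking $\eps_0$ small after fixing $c$ makes $V/k$ as large as we wish.

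Site $k$ holds only $V$ copies of a uniform $J\in[n_0]$. In case 0, the other sites hold background inputs, with total frequency vector $b$. In case 1, each of them has its first item replaced by $J$. Put $\theta=\E F_p(b)+V^p=O(V^p)$.

In case 0 we have $F_p=F_p(b)+V^p$ unless $b_J>0$, which has probability at most $0.01$. In case 1, let $b'$ be $b$ without the $k-1$ replaced items. Then
\[
F_p\ge F_p(b')+(V+k-1)^p\ge F_p(b')+V^p+kV^{p-1}.
\]
By Lemma~\ref{lem:balls}, with probability $0.99$ both $F_p(b)$ and $F_p(b')$ are within $O(V^{p/2}+k)\le kV^{p-1}/4$ of $\E F_p(b)$. Also $\eps(\theta+kV^{p-1})=O(\eps V^p)<kV^{p-1}/4$ for small $c$. So comparing $\hat F$ with $\theta+kV^{p-1}/2$ identifies each case with probability at least $0.6$.

The message of site $k$ is a function of $(R,J)$. Hence the two laws of $(R,J,M_1,\dots,M_{k-1})$ have total variation distance at least $0.2$. Given $(R,J)$, the messages are independent in both cases. The Kullback--Leibler divergence of case 1 from case 0 is therefore
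\[
\sum_{i<k}I(X_{i,1};M_i\mid R)\le\iota(0)\le C/s .
\]
Pinsker's inequality gives $C=\Omega(s)=\Omega(k^{p-1}/\eps^p)$.

For the second claim, let $q=1+\lfloor\log_4(m/k)\rfloor$, which is $\Omega(\log m)$ because $m\ge k^2$. Give each site $i$ exactly $4^{e_i}$ copies of element $1$, with $e_i$ uniform in $\{0,\dots,q-1\}$. From $(M_i,R)$ one recovers $e_i$ with probability $2/3$ by simulating empty inputs at the other sites. By Fano's inequality, $H(M_i\mid R)\ge\frac23\ln q-\ln2$. Sum over $i$, and use $C=\Omega(k)$ from the first claim to absorb the additive constant.
\end{proof}

\begin{remark}
In the two cases above, $v_J=V$ and $v_J\ge V+k-1$ respectively, and $\ell_p=O(V)$, with probability $0.95$. So the same proof applies to $\ell_p$-HH. Theorem~\ref{thm:hh} with $\delta=1/3$ is thus optimal up to a constant factor in the range of Theorem~\ref{thm:lower}.
\end{remark}

\subsection{The Term $k^{p-1}\eps^{-2}\log k$}

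If $\eps^{2-p}>\ln k$, this term follows from Lemma~\ref{lem:first}. So assume $\eps^{2-p}\le\ln k$. For a small constant $c$, set
\[
N=\lfloor(c/\eps)^2\rfloor,\qquad s=\lceil Nk^{p-1}\rceil,\qquad n_0=ks,\qquad d_0=\lceil8N+p\ln k\rceil,
\]
\[
\gamma=\min\{1,(p-2)/6\},\qquad\Lambda=k^\gamma .
\]
Then $n_0\le(k/\eps)^p$, and $N$ and $d_0$ are at most polylogarithmic in $k$. Taking $\eps_0$ small after fixing $c$ makes both $N$ and $k$ as large as we wish. Terms $o(\cdot)$ refer to $k\to\infty$, uniformly in this range. We suppose that
\begin{equation}\label{eq:contra}
C\le\frac{\gamma}{400}\,s\ln k
\end{equation}
and derive a contradiction.

\paragraph{Choosing what to condition on.} By Lemma~\ref{lem:info} and~\eqref{eq:contra}, $0\le\iota(t)\le(\gamma/200)\ln k$ for $t\le s/2$. The range $[0,s/2]$ contains at least $s/(4d_0)$ consecutive intervals of length $d_0$. So there is an integer $t$ with $t+d_0\le s/2$ and
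\begin{equation}\label{eq:flat}
\iota(t+d_0)-\iota(t)\le\frac{4d_0\ln k}{s}.
\end{equation}
Fix this $t$. Let $\omega$ consist of $R$ and the first $t$ items of every site.

\paragraph{The hard distribution.} Draw $d$ from the law $\pi$ obtained by conditioning $\Po_N$ on $\{0,\dots,d_0\}$. Since $\Po_N(\{0,\dots,d_0\})\ge1/2$,
\begin{equation}\label{eq:pi}
d\,\pi(d)=N\pi(d-1)\quad(1\le d\le d_0),\qquad\pi(d_0)\le2(eN/d_0)^{d_0}\le2e^{-d_0}\le2k^{-p}.
\end{equation}
Draw $S=(J_1,\dots,J_d)$ uniformly from $[n_0]^d$. Take an independent background input and \emph{plant} $S$: at every site, overwrite items $t+1,\dots,t+d$ with $J_1,\dots,J_d$. Each single site's list of items still has the background law.

Let $W_i(\cdot\mid S)$ be the law of $M_i$ given $\omega$ when the sequence $S$ is planted, and let $W_i(\cdot)$ be the law when nothing is planted. We suppress the dependence on $\omega$. Given $\omega$ and $S$, the sites are independent, so $M$ has law $W(z\mid S)=\prod_iW_i(z_i\mid S)$. For each single site and a uniform $J$,
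\[
W_i(\cdot\mid S)=\E_JW_i(\cdot\mid S,J).
\]
In particular, messages with $W_i(z_i)=0$ never occur, and we ignore them. Define the \emph{score} of $j\in[n_0]$ by
\[
\Gamma_j(z)=\prod_{i=1}^k\frac{W_i(z_i\mid j)}{W_i(z_i)} .
\]
Call $j$ \emph{hidden} if $\Gamma_j(M)\le\Lambda$, and \emph{exposed} otherwise. This is determined by $(\omega,M)$. The next lemma says that the score describes the effect of planting $j$ even when other elements are already planted.

\begin{lemma}\label{lem:score}
Fix $0\le d<d_0$. Let $S\in[n_0]^d$ and $J\in[n_0]$ be uniform and independent of each other and of $\omega$. Put $\mu(z)=W(z\mid S,J)$ and $\nu(z)=W(z\mid S)\Gamma_J(z)$. With expectations over $(\omega,S,J)$,
\[
\text{(a)}\quad\E\sum_{z:\,\Gamma_J(z)\le\Lambda}|\mu(z)-\nu(z)|\le2k^{-\gamma},\qquad\qquad
\text{(b)}\quad\E\,\mu\{z:\Gamma_J(z)>\Lambda\}\le\frac1{100}.
\]
\end{lemma}
\begin{proof}
Both measures are products over the sites. Their factors are
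\[
\mu_i(z_i)=W_i(z_i\mid S,J),\qquad\nu_i(z_i)=\frac{W_i(z_i\mid S)\,W_i(z_i\mid J)}{W_i(z_i)} .
\]
The $\nu_i$ need not have total mass one. Let $\eta_i=\|\mu_i-\nu_i\|_1$ and $\eta=\sum_i\eta_i$.

Given $\omega$, the joint law of $(S,J,M_i)$ when $(S,J)$ is planted is $n_0^{-d-1}\mu_i(z_i)$. By Bayes' rule,
\[
n_0^{-d-1}\nu_i(z_i)=\Pr[z_i]\,\Pr[S\mid z_i]\,\Pr[J\mid z_i]
\]
under that same joint law. This is a probability distribution on triples. Pinsker's and Jensen's inequalities give $\E\eta_i\le\sqrt{2I(S;J\mid M_i,\omega)}$. The parts of $\omega$ that belong to other sites are independent of everything else in this expression. So this mutual information is the $i$th term of~\eqref{eq:incr}. By Cauchy--Schwarz, monotonicity of $\iota$ and~\eqref{eq:flat},
\begin{equation}\label{eq:eta}
\E\eta\le\sqrt{2k\,(\iota(t+d)-\iota(t))}\le\sqrt{\frac{8kd_0\ln k}{s}}\le k^{-2\gamma}.
\end{equation}
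The last step holds for large $k$ because $s/k\ge k^{p-2}\ge k^{6\gamma}$.

Expanding the product of the measures $\mu_i+(\nu_i-\mu_i)$ gives
\[
\|\mu-\nu\|_1\le\prod_i(1+\eta_i)-1\le2\eta\qquad\text{if }\eta\le1 .
\]
The sum in (a) is always at most $1+\Lambda$, since $\nu\le\Lambda W(\cdot\mid S)$ on its range. So it is at most $2\Lambda\eta$ whether or not $\eta\le1$, and (a) follows from~\eqref{eq:eta}.

For (b), let $\Gamma'(z)=\mu(z)/W(z\mid S)$ on the support of $\mu$. If $\Gamma_J(z)>\Lambda$ and $\Gamma'(z)\le\Lambda/2$, then $\nu(z)\ge2\mu(z)$. Such points have $\mu$-mass at most $\min\{1,\|\mu-\nu\|_1\}\le2\eta$. Next, divergence is additive over product measures, so
\[
\E\sum_z\mu(z)\ln\Gamma'(z)=\sum_iI(J;M_i\mid S,\omega)=\iota(t+d)\le\frac{\gamma}{200}\ln k .
\]
The negative part of $\ln\Gamma'$ is at most $1/\Gamma'$, whose $\mu$-mean is at most $1$. Applying Markov's inequality to the positive part, we bound the left side of (b) by
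\[
2k^{-2\gamma}+\frac{(\gamma/200)\ln k+1}{\ln(\Lambda/2)}=\frac1{200}+o(1).\qedhere
\]
\end{proof}

Return to the hard distribution. Let $D$ be the number of indices $a\le d$ for which $J_a$ is hidden, and let $K=d-D$. By symmetry and Lemma~\ref{lem:score}(b), $\E K\le\E d/100\le N/100$. Define
\[
\lambda=\lambda(\omega,M)=\frac N{n_0}\sum_{j\text{ hidden}}\Gamma_j(M)\ \le\ N\Lambda .
\]

\begin{lemma}\label{lem:poisson}
For every set $\mathcal A$ of positive integers that is determined by $(\omega,M,K)$,
\[
\Pr[D\in\mathcal A]=\E\,\Po_\lambda(\mathcal A)\pm o(1).
\]
\end{lemma}
\begin{proof}
Let $f=f_{\omega,M,K}$ be the function from Lemma~\ref{lem:stein} for $\lambda$ and $\mathcal A$. It suffices to show that $\E[Df(D)]=\E[\lambda f(D+1)]\pm o(1)$.

For a sequence $S$ and messages $z$, let $D(S,z)$ and $K(S,z)$ count the hidden and exposed entries of $S$. Put
\[
g(S,z)=f_{\omega,z,K(S,z)}\big(D(S,z)+1\big)\in[-1,1].
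\]
Appending a hidden element to $S$ increases $D(S,z)$ by one and leaves $K(S,z)$ unchanged. Write $D$ as a sum of $d$ indicators. By symmetry, each contributes to $\E[Df(D)]$ as much as the last one. Using~\eqref{eq:pi} to shift $d$ by one, we get
\[
\E[Df(D)]=N\sum_{d=0}^{d_0-1}\pi(d)\ \E\sum_{z:\,\Gamma_J(z)\le\Lambda}W(z\mid S,J)\,g(S,z),
\]
where $S\in[n_0]^d$ and $J$ are as in Lemma~\ref{lem:score}. By part (a) of that lemma, replacing $W(z\mid S,J)$ by $W(z\mid S)\Gamma_J(z)$ changes the right side by at most $2Nk^{-\gamma}$. The function $g$ does not depend on $J$. Averaging over $J$ after the replacement therefore gives
\[
\sum_{d=0}^{d_0-1}\pi(d)\ \E\sum_zW(z\mid S)\,\lambda(\omega,z)\,g(S,z).
\]
This is $\E[\lambda f(D+1)]$ without the term $d=d_0$. By~\eqref{eq:pi}, that term has absolute value at most $2N\Lambda k^{-p}$. Both errors are $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
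By Lemma~\ref{lem:first}, it remains to refute~\eqref{eq:contra}. We first show that the protocol estimates $d$. Let $b$ be the frequency vector of the background before planting, and let $b'$ be $b$ without the $kd$ overwritten items. Put $\theta=\E F_p(b)=O(Nk^p)$.

The $J_a$ are distinct except with probability at most $d_0^2/n_0$. By Markov's inequality, all $b'_{J_a}$ are at most $\sqrt k$ except with probability at most $d_0/\sqrt k$. When both events hold,
\[
F_p=F_p(b')+dk^p+O(d_0k^{p-1/2}).
\]
By Lemma~\ref{lem:balls}, $\E|F_p(b')-\theta|=O(\sqrt{n_0}+kd_0)=o(k^p)$. So $|F_p-\theta-dk^p|\le k^p$ with probability $1-o(1)$.

For large $N$ we have $N/2\le d\le2N$ with probability at least $0.99$. Also $K\le N/4$ with probability at least $0.96$. With probability at least $2/3-0.05-o(1)\ge0.6$, all these events hold and the protocol is correct. In that case $D\ge N/4$, and $\hat d=(\hat F-\theta)/k^p$ satisfies
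\[
|\hat d-d|\le1+O(\eps N)\le1+O(c\sqrt N)\le\sqrt N/40
\]
for small $c$ and large $N$. Thus $\Pr[D\in\mathcal A]\ge0.6$, where
\[
\mathcal A=\{x\in\mathbb Z:\ x\ge N/4,\ |x+K-\hat d|\le\sqrt N/40\}.
\]
This set is determined by $(\omega,M,K)$ and has at most $\sqrt N/10$ elements. Each of them has probability at most $1/\sqrt{\pi N/2}\le1/\sqrt N$ under every Poisson law. Lemma~\ref{lem:poisson} now gives $\Pr[D\in\mathcal A]\le0.1+o(1)$, a contradiction. Hence $C=\Omega(s\log k)=\Omega(k^{p-1}\eps^{-2}\log k)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AKO} A.~Andoni, R.~Krauthgamer, and K.~Onak. Streaming algorithms via precision sampling. In \emph{FOCS}, 2011.
\bibitem{ANPW} A.~Andoni, H.~L. Nguyen, Y.~Polyanskiy, and Y.~Wu. Tight lower bound for linear sketches of moments. In \emph{ICALP}, 2013.
\bibitem{BHJ} A.~D. Barbour, L.~Holst, and S.~Janson. \emph{Poisson Approximation}. Oxford University Press, 1992.
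\bibitem{CMY} G.~Cormode, S.~Muthukrishnan, and K.~Yi. Algorithms for distributed functional monitoring. In \emph{SODA}, 2008.
\bibitem{EKMWZ} H.~Esfandiari, P.~Kacham, V.~Mirrokni, D.~P. Woodruff, and P.~Zhong. Optimal communication for classic functions in the coordinator model and beyond. In \emph{STOC}, 2024. arXiv:2403.20307.
\bibitem{Ganguly} S.~Ganguly. A lower bound for estimating high moments of a data stream. arXiv:1201.0253.
\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3), 2008.
\bibitem{HXZW} Z.~Huang, Z.~Xiong, X.~Zhu, and Z.~Wei. Simple and optimal algorithms for heavy hitters and frequency moments in distributed models. In \emph{STOC}, 2025. arXiv:2505.14250.
\bibitem{LSWXZ} H.~Lin, Z.~Song, D.~P. Woodruff, S.~Xie, and S.~Zhou. $L_p$ sampling in distributed data streams with applications to adversarial robustness. arXiv:2510.22816, 2025.
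\bibitem{Mon} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19(4), 2008.
\bibitem{PV} Y.~Plan and R.~Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. \emph{IEEE Transactions on Information Theory}, 59(1), 2013.
\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.
\bibitem{WW} O.~Weinstein and D.~P. Woodruff. The simultaneous communication of disjointness with applications to data streams. In \emph{ICALP}, 2015.
\bibitem{WXZ} D.~P. Woodruff, S.~Xie, and S.~Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.
\bibitem{WZ} D.~P. Woodruff and Q.~Zhang. Tight bounds for distributed functional monitoring. In \emph{STOC}, 2012.
\bibitem{ZDH} A.~Zandieh, M.~Daliri, and I.~Han. QJL: 1-bit quantized JL transform for KV cache quantization with zero overhead. arXiv:2406.03482, 2024.
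\end{thebibliography}

\appendix
\section{Appendix for Section~\ref{sec:hh}}\label{app:hh}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Let $B=1+\lfloor2\pi\|x\|_2^2/\sigma^2\rfloor$. The site appends one coordinate to $x$ to obtain a vector $x'$ of norm exactly $\sigma\sqrt{B/(2\pi)}$. Let $g_1,g_2,\dots$ be public independent standard Gaussian vectors in $\mathbb R^{U+1}$. The site sends $s_q=\mathrm{sign}\langle g_q,x'\rangle$ for $q\le B$, using a prefix-free encoding of $2B$ bits. The coordinator outputs
\[
\hat x_b=\frac{\sigma}{2\sqrt B}\sum_{q=1}^Bs_qg_{qb}.
\]
By rotation invariance, $\E[s_qg_q]=\sqrt{2/\pi}\,x'/\|x'\|_2$, so $\E\hat x_b=x_b$. Let $\xi=s_qg_{qb}$ and let $\xi'$ be an independent copy. By Jensen's inequality, symmetry, convexity and $|\xi|=|g_{qb}|$,
\[
\E e^{\lambda(\xi-\E\xi)}\le\E\cosh(\lambda(\xi-\xi'))\le\E\cosh(2\lambda\xi)=e^{2\lambda^2}.
\]
Multiplying over the $B$ independent terms gives $\E e^{\lambda(\hat x_b-x_b)}\le e^{\lambda^2\sigma^2/2}$.
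\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
The two sums are bounded by~\eqref{eq:holder}. The subgaussian bound follows from Lemma~\ref{lem:sign} and the independence of the sites' sketches.

Keeping one entry per bucket cannot increase the norm, so $\|x^{(i)}\|_2^2\le\sum_jw_{ij}^2\one[w_{ij}>\tau_i]$. For $w_{ij}=v_{ij}$ this is at most $a_i^p\tau_i^{2-p}$. For $w_{ij}=y_{ij}$ we have $\sum_j\Pr[y_{ij}>t]\le(a_i/t)^p$, and so for $p>2$
\[
\E\|x^{(i)}\|_2^2\le a_i^p\tau_i^{2-p}+\int_{\tau_i}^\infty2t\,(a_i/t)^p\,dt=\frac p{p-2}\,a_i^p\tau_i^{2-p}.
\]
In both cases the cost for site $i$ is $O(1+a_i^p\tau_i^{2-p}/\sigma_i^2)$. Finally,
\begin{equation}\label{eq:ratio}
\frac{a_i^p\tau_i^{2-p}}{\sigma_i^2}=2^pk^{(1-1/p)(p-2)+1-2/p}\beta^{2-p}\sigma^{-2}=2^pk^{p-2}\beta^{2-p}\sigma^{-2}\ge1 .
\end{equation}
Summing over the sites proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
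Let $P=(2^{L+1}k)^p$ and $U=\lceil P^2/\rho\rceil$. Draw a uniformly random public map $h:[n]\to[U]$. All estimates use this $h$ and $w_{ij}=y_{ij}$, with independent Gaussian vectors. Set
\[
\tilde y=\Sk\Big(\frac18,\ \frac1{8\sqrt{2\ln(4U/\rho)}}\Big),\qquad\hat y^r=\Sk(2^{-r},2^{-r}).
\]
Their costs follow from Lemma~\ref{lem:sketch}.

Call $j$ \emph{active} if $y_{ij}>2^{-L}a_i/(2k^{1-1/p})$ for some site $i$. These events are independent over $j$, and their probabilities sum to at most $k\cdot2^{(L+1)p}k^{p-1}=P$. So $h$ is injective on the active elements except with probability at most $P^2/(2U)\le\rho/2$.

Suppose that it is injective on them. Put $\bar y_{h(j)}=y_j$ for active $j$, and $\bar y_b=0$ elsewhere. An inactive $j$ has $y_j\le2^{-L}\ell_p\le\ell_p/8$ by~\eqref{eq:holder}, which gives the first property of a trial. For every $\beta\ge2^{-L}$, only active elements survive the thresholds of Algorithm~\ref{alg:sketch}. Hence
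\[
0\le\bar y_b-x_b\le\beta\ell_p\qquad\text{for all }b .
\]
Taking $\beta=2^{-L}$ proves the last sentence of the lemma.

By the subgaussian tail bound and a union bound, the noise in $\tilde y$ is at most $\ell_p/8$ in all $U$ coordinates except with probability at most $\rho/2$. Let $G$ be the event that this holds and that $h$ is injective on the active elements. Then $\Pr[G]\ge1-\rho$, and the second property holds on $G$. Given $y$ and $h$, the noise in $\hat y^r$ is independent of $\tilde y$ and $G$. It has mean zero and variance at most $4^{-r}\ell_p^2$. Adding the squared bias gives the third property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trialtrack}]
The trial uses one draw of $u$ for the whole stream. We first analyze $\Tr(\beta,\sigma)$.

\paragraph{Error analysis.} Fix a time and condition on $u$. Suppose that $\max_jy_j\le y_{\max}$, which fails with probability at most $(m/y_{\max})^p\le\rho/2$. If $y_{ij}\le\tau_i$, its estimate is $0$. Otherwise, by Campbell's formulas for Poisson processes, the estimate has mean $y_{ij}-\tau_i$ and variance
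\[
\int_{\tau_i}^{y_{ij}}\frac{\sigma_i^2}{\lambda_ix}\,dx\le\sigma_i^2 .
\]
By the bounds on $\sum_i\tau_i$ and $\sum_i\sigma_i^2$ in Lemma~\ref{lem:sketch}, the estimate of $y_j$ has bias at most $\beta\ell_p$ and variance at most $\sigma^2\ell_p^2$.

\paragraph{Communication cost.} The reports of an epoch are the marks passed by its last moment. At that moment $\sum_j\Pr[y_{ij}\ge x]\le(a_i/x)^p$. For $p\ge2$, the expected number of reports is therefore at most
\[
\int_{\tau_i}^{y_{\max}}\frac{\lambda_ix}{\sigma_i^2}\Big(\frac{a_i}x\Big)^pdx\le\lambda_i^2\,\frac{a_i^p\tau_i^{2-p}}{\sigma_i^2}=O(\lambda_i^2k^{p-2}\beta^{2-p}\sigma^{-2}),
\]
by~\eqref{eq:ratio}. Here $\lambda_i=O(\log(mk/(\beta\rho)))$. A report takes $O(\log(2n))$ bits, and there are $O(k\log m)$ epochs in all.

\paragraph{The trial.} Take $U=n$, $\bar y=y$ and $\hat y^r=\Tr(2^{-r},2^{-r})$. Let $\tilde y$ be the coordinatewise median of $O(\log(2n/\rho))$ copies of $\Tr(1/8,1/16)$. All instances use independent marks. When $\max_jy_j\le y_{\max}$, Chebyshev's inequality shows that each copy estimates a given $y_j$ within $\ell_p/4$ with probability at least $3/4$. So the median does so for all $j$ except with probability $\rho/2$. Let $G$ be the event that $\max_jy_j\le y_{\max}$ and $\|\tilde y-y\|_\infty\le\ell_p/4$. The three properties of Definition~\ref{def:trial} and the stated costs follow.
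\end{proof}

\end{document}
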